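# Exact Semidefinite Relaxation of Misclassification Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian's linear program with equilibrium constraints (LPEC), which minimizes the number of points misclassified by a plane among $N$ labeled points in $R^n$, has two complementarity conditions for each point. One of them has no effect on the minimum. It is shown here that this redundant condition has a drastic effect on Lasserre's semidefinite relaxations, when the counting variables are declared binary. The results are: (i) For all data in general position, the relaxations of the LPEC have value zero at every order up to $n+1$ and are exact at order $n+2$, however large $N$ is. (ii) Order $n+2$ is exact for arbitrary data after a generic change of the margins, which leaves the minimum unchanged. (iii) Without the redundant condition, an order of $\Omega(N^{1/32})$ is needed on open sets of data in $R^5$. The last bound also applies to the usual mixed integer formulation with a large constant $M$, even with all cover inequalities added.

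## 1 Introduction

We are given two finite point sets $\mathcal A$ and $\mathcal B$ in $R^n$, with $N$ points in all, and seek a plane that misclassifies as few points as possible. Mangasarian [14] wrote this problem as a linear program with equilibrium constraints (LPEC) by describing the step function through two complementarity conditions. The first forces each misclassified point to be counted. The second prevents a point that lies beyond its margin on the correct side from being counted. Since the count is being minimized, the second condition is redundant, and the usual mixed integer formulation [3] omits it. We ask whether it is of any use. The Frank-Wolfe methods of [14, 2] produce planes, and hence upper bounds on the minimum. The use of the redundant condition turns out to lie in proving lower bounds.

The standard source of lower bounds for a problem with polynomial constraints is Lasserre's sequence of semidefinite relaxations [11]. For a 0-1 linear program in $N$ variables the sequence is exact by order $N+1$ [12], and essentially this order can be necessary [10]. Nie's finite convergence theorem [16] admits continuous variables, but it assumes boundedness and a constraint qualification, both of which fail for the LPEC, and it gives no bound on the order. Closest to our problem is the work of Cepeda, Gómez and Han [5]. They keep both conditions, remark that the second is redundant, and derive a semidefinite relaxation of a regularized problem from the convex hull associated with a single point. Carlone [4] analyzes Lasserre's relaxations of a related counting problem without the second condition, and bounds the estimation error under assumptions on the distribution of the data. We know of no earlier result giving exactness at an order independent of $N$, or showing that the order must grow with $N$ in a fixed dimension.

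In Section 2 we define the relaxations and show (Theorem 2.3) that for data in general position those of order at most $n+1$ give only the bound zero. In Section 3 we show (Theorem 3.3) that order $n+2$ is exact, and we recover an optimal plane from it (Corollary 3.4). In Section 4 we delete the redundant condition and show (Theorem 4.3) that the required order then grows like a power of $N$, already in $R^5$. These results concern the strength of formulations. They do not give a faster algorithm, since enumeration also solves the problem in time $N^{O(n)}$.

Several of our tools are known. The set of feasible counting vectors is lopsided in the sense of Lawrence [13]. The monomial basis used in Lemmas 2.2 and 3.2 belongs to the theory of such sets [18, 15] and of step functions on arrangements of planes [19]. Squaring interpolation polynomials is a standard way to prove exactness on a finite set [8]. Section 4 uses the point-line configuration of Elekes [7] and the method of bounding degrees by Markov's inequality [17]. Its construction was suggested by the sum of squares lower bound of [9] for a quadratic on the cube.

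Our notation follows [14]. The scalar product of $x$ and $y$ is written $xy$, and $e$ is a vector of ones. The vector $x_+$ has components $\max\{x_i,0\}$. For an index set $I$, its cardinality is $|I|$, and $r^I:=\prod_{i\in I}r_i$. An *$I$-cube* is a subset of $\{0,1\}^N$ obtained by fixing all coordinates outside $I$.

## 2 Semidefinite Relaxations of the Misclassification LPEC

Let $\mathcal A$ and $\mathcal B$ consist of the points $A_1,\dots,A_m$ and $B_1,\dots,B_k$, so that $N=m+k$. Represent the plane $wx=\gamma$ by $\omega=(w,\gamma)\in R^{n+1}$, and define

$$z_i:=(A_i,-1),\quad i=1,\dots,m,\qquad z_{m+j}:=(-B_j,1),\quad j=1,\dots,k.$$

Point $i$ is correctly classified when $z_i\omega>0$. The least number of misclassified points is therefore

$$\bar\delta:=\min_\omega\ |\{i\mid z_i\omega\le 0\}|. \tag{1}$$

For a vector of margins $b>0$, let $a_i:=b_i-z_i\omega$. The LPEC is

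$$\begin{array}{ll}\underset{\omega,u,r}{\text{minimize}} & er\\ \text{subject to} & u\ge0,\quad u-a\ge 0,\quad 0\le r\le e,\\ & u_i(1-r_i)=0,\quad r_i(u_i-a_i)=0,\quad r_i^2=r_i,\qquad i=1,\dots,N.\end{array} \tag{2}$$

For $b=e$ this is problem (12) of [14], with complementarity written componentwise. We have added the equations $r_i^2=r_i$, which every solution of that problem satisfies. The two complementarity conditions give, respectively,

$$r_i=0\ \Rightarrow\ a_i\le0,\qquad\qquad r_i=1\ \Rightarrow\ a_i\ge 0. \tag{3}$$

Conversely, if $\omega$ and a binary $r$ satisfy (3), then $u_i=r_ia_i$ completes a feasible point.

Let $X\subset\{0,1\}^N$ be the set of vectors $r$ that occur in feasible points of (2). The first implication of (3) gives $er\ge\bar\delta$ on $X$, and a large multiple of a minimizer of (1) gives equality. Hence the minimum of (2) is $\bar\delta$ for every $b>0$. The same argument applies when the condition $r_i(u_i-a_i)=0$ is deleted.

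**Definition 2.1** *Relaxation of Order $t$* Let $t\geq 1$. For a problem with linear inequalities $g\ge0$ and quadratic equations $h=0$, a linear functional $L$ on the polynomials of degree at most $2t$ is *feasible of order $t$* if $L(1)=1$ and, for all the constraints $g$ and $h$,

$$\begin{array}{ll}L(q^2)\ge0 &\text{for }\deg q\le t,\\ L(gq^2)\ge0 &\text{for }\deg q\le t-1,\\ L(hq)=0 &\text{for }\deg q\le 2t-2.\end{array} \tag{4}$$

The *value* of the relaxation is the infimum of $L(er)$ over these functionals.

This is the semidefinite program of [11]. We denote its value for (2) by $\rho_t$. Evaluation at a feasible point satisfies (4), so $0\le\rho_t\le\bar\delta$. We shall use two consequences of (4). Replacing $r_i^2$ by $r_i$ in a polynomial of degree at most $2t$ does not change its value under $L$. Also, the Cauchy-Schwarz inequality $L(pq)^2\le L(p^2)L(q^2)$ holds for $p$ and $q$ of degree at most $t$.

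We say that the data are in *general position* if $N\ge n+2$ and no two parallel planes together contain $n+2$ of the points. Equivalently, however $n+2$ of the points are split into two groups, the differences within the groups span $R^n$. This holds on an open dense set of data. It implies that any $n+1$ of the $z_i$ are linearly independent. Otherwise $n+1$ points would lie on one plane, and any further point lies on a plane parallel to it.

We need one elementary fact about monomials.

**Lemma 2.2** *Independence of Monomials* Let $\mathcal K$ be a family of index sets, and let $W\subset\{0,1\}^N$ contain an $I$-cube for each $I\in\mathcal K$. Then the functions $r^I$, $I\in\mathcal K$, are linearly independent on $W$.

**Proof** Suppose that a nontrivial combination $\sum c_Ir^I$ vanishes on $W$, and let $I$ be maximal with $c_I\neq0$. On an $I$-cube the combination is a multilinear polynomial in the free coordinates, and its coefficient of $r^I$ is $c_I$. It therefore cannot vanish on that cube. $\square$

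We show now that the low orders give no information.

**Theorem 2.3** *Triviality below Order $n+2$* Let $b=e$ and let the data be in general position. Then $\rho_t=0$ for $1\le t\le n+1$.

**Proof** The origin $(\omega,u,r)=0$ satisfies all the constraints of (2) except $u-a\ge0$. We shall compensate for this by placing a small mass on distant feasible points.

Let $W$ be the set of $\xi\in\{0,1\}^N$ for which some $\omega_\xi$ has $z_l\omega_\xi\le-2$ when $\xi_l=1$ and $z_l\omega_\xi\ge2$ when $\xi_l=0$. Fix one such $\omega_\xi$ for each $\xi\in W$, and let $p_\xi(\lambda)$ be the point

$$\omega=\lambda\omega_\xi,\qquad u_l=\xi_l(1-\lambda z_l\omega_\xi),\qquad r=\xi.$$

This point is affine in $\lambda$ and is feasible for $\lambda\ge1$.

Fix $i$ and let $W_i:=\{\xi\in W\mid\xi_i=0\}$. Let $|I|\le n$ and $i\notin I$. Since any $n+1$ of the $z_l$ are independent, there is an $\omega$ with $z_l\omega=0$ exactly for $l\in I$, and with $z_i\omega>0$. Small perturbations of $\omega$ give all sign patterns on $I$ and preserve the other signs. Thus $W_i$ contains an $I$-cube.

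Now let $q$ have degree at most $n$ and vanish at $p_\xi(0)=(0,\xi,\xi)$ for all $\xi\in W_i$. On binary vectors with $\xi_i=0$, the function $q(0,\xi,\xi)$ is a combination of monomials $\xi^I$ with $|I|\le n$ and $i\notin I$. By Lemma 2.2 all its coefficients vanish, and so $q(0)=0$. It follows that, on the polynomials of degree at most $n$, evaluation at the origin is a linear combination of the evaluations at $p_\xi(0)$, $\xi\in W_i$. Differences of order $n+1$ of such polynomials vanish, so for every $\lambda$

$$q(p_\xi(0))=\sum_{j=1}^{n+1}(-1)^{j-1}\binom{n+1}{j}\,q(p_\xi(j\lambda)).$$

Hence there is a constant $K>0$, independent of $i$, $q$ and $\lambda$, such that

$$q(0)^2\le K\sum_{\xi\in W_i}\sum_{j=1}^{n+1}q(p_\xi(j\lambda))^2\qquad\text{for }\deg q\le n. \tag{5}$$

For $0<\varepsilon<1$ and $\lambda\ge1$ define

$$L(f):=(1-\varepsilon)f(0)+\frac{\varepsilon}{(n+1)|W|}\sum_{\xi\in W}\sum_{j=1}^{n+1}f(p_\xi(j\lambda)).$$

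All the conditions (4) are evident except those for $g=u_i-a_i$. This $g$ equals $-1$ at the origin. At $p_\xi(j\lambda)$ it is nonnegative, and it is at least $2\lambda-1\ge\lambda$ when $\xi\in W_i$. For $\deg q\le t-1\le n$, inequality (5) gives

$$L(gq^2)\ge\Big(\frac{\varepsilon\lambda}{K(n+1)|W|}-1\Big)q(0)^2.$$

Thus $L$ is feasible for large $\lambda$. Since $L(er)\le\varepsilon N$ and $\varepsilon$ is arbitrary, $\rho_t=0$. $\square$

The functional above is supported on finitely many points. Hence, if bounds $-Me\le\omega\le Me$ are added to (2), the value of each of these relaxations still tends to zero as $M\to\infty$.

## 3 Exactness of the Relaxation of Order $n+2$

Throughout this section $t\ge n+2$, and $L$ is feasible of order $t$ for (2). The first two lemmas hold for all data and all $b>0$.

Call an index set $I$ *tight* if the equations $a_i=0$, $i\in I$, have a common solution $\omega$. Let $T$ be a minimal set that is not tight. Then the vectors $(z_i,b_i)$, $i\in T$, form a minimal family whose span contains $(0,1)$. Hence they are independent, $|T|\le n+2$, and there are numbers $\lambda_i\ne0$ such that

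$$\sum_{i\in T}\lambda_ia_i=1\qquad\text{for all }\omega. \tag{6}$$

Let $\pi_i:=1-r_i$ if $\lambda_i>0$ and $\pi_i:=r_i$ if $\lambda_i<0$, and let $\pi_T:=\prod_{i\in T}\pi_i$. At a feasible point with $\pi_T=1$, the two implications (3) would make every term of (6) nonpositive. Therefore $\pi_T=0$ on $X$. This is the step that uses the redundant condition, and the relaxation is able to reproduce it.

**Lemma 3.1** *Excluded Sign Patterns* For each minimal set $T$ that is not tight, and each monomial $q$ in $r$ with $\deg q+|T|\le2t$, we have $L(q\pi_T)=0$.

**Proof** The polynomial

$$h_i:=u_i-r_ia_i=u_i(1-r_i)+r_i(u_i-a_i)$$

is a sum of two equality constraints. Let $g_i:=u_i-a_i$ if $\lambda_i>0$ and $g_i:=u_i$ if $\lambda_i<0$. In both cases $\lambda_ia_i\pi_i=|\lambda_i|(h_i-g_i)$.

Let $\pi_i'$ be the product of the $\pi_j$ over $j\in T\setminus\{i\}$. It takes only the values 0 and 1 on binary vectors, and its degree is at most $n+1\le t-1$. Multiplying (6) by $\pi_T$ and using (4), we obtain

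$$L(\pi_T^2)=L(\pi_T)=-\sum_{i\in T}|\lambda_i|\,L(g_i\pi_i')=-\sum_{i\in T}|\lambda_i|\,L\big(g_i(\pi_i')^2\big)\le0.$$

Hence $L(\pi_T^2)=0$.

Write $q=q_1q_2$ with monomials of degrees $\deg q_1\le t-|T|$ and $\deg q_2\le t$. The Cauchy-Schwarz inequality gives $L(q_1\pi_T)=0$, and so $L((q_1\pi_T)^2)=0$. A second application gives $L(q_2q_1\pi_T)=0$. $\square$

**Lemma 3.2** *Expansion in Tight Monomials* Every function on $X$ has a unique expansion $\sum c_Ir^I$ over the tight sets $I$. If a polynomial $p(r)$ of degree at most $2t$ vanishes on $X$, then $L(p)=0$.

**Proof** If $I$ is tight, choose $\omega$ with $a_i=0$ for $i\in I$. Then (3) does not restrict $r_i$ for $i\in I$, so $X$ contains an $I$-cube. By Lemma 2.2 the tight monomials are independent on $X$.

If $J$ is not tight, it contains a minimal set $T$ that is not tight, and $r^J$ differs from $\pm r^{J\setminus T}\pi_T$ by terms of lower degree. By repeating this reduction, together with the replacement of $r_i^2$ by $r_i$, we turn any polynomial $p(r)$ into a combination of tight monomials. No step raises the degree or changes the values on $X$. This proves the first assertion.

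If $\deg p\le2t$, then by Lemma 3.1 no step changes $L(p)$. If $p$ also vanishes on $X$, the final combination is zero by independence. $\square$

We can now prove exactness. We write $L(r)$ for the vector with components $L(r_i)$.

**Theorem 3.3** *Exactness at Order $n+2$* Let one of the following hold:

(i) No $n+2$ of the equations $z_i\omega=b_i$ have a common solution.

(ii) $b=e$ and the data are in general position.

Then for $t\ge n+2$ the vectors $L(r)$, with $L$ feasible of order $t$, form exactly the convex hull of $X$. In particular $\rho_t=\bar\delta$. For arbitrary data, (i) holds for all $b>0$ outside a finite union of proper subspaces.

**Proof** The last assertion holds because a linear map from $R^{n+1}$ to $R^{n+2}$ is not onto. Averages of evaluations at feasible points give every point of the convex hull of $X$. For the reverse inclusion it suffices to show that $L(F)\ge0$ for each affine function $F(r)$ that is nonnegative on $X$. By Lemma 3.2 and (4), this follows if $F$ agrees on $X$ with a sum of squares of polynomials of degree at most $n+1$.

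In case (i), all tight sets have at most $n+1$ elements. By Lemma 3.2, $\sqrt F$ itself agrees on $X$ with a polynomial of degree at most $n+1$.

In case (ii), the null vector $w=0$ creates larger tight sets. Let $I_A$ and $I_B$ be the index sets of $\mathcal A$ and $\mathcal B$, and put $x:=e-r$. The choices $\omega=(0,-1)$ and $\omega=(0,1)$ show that $X$ contains the two cubes

$$C_A:=\{r\in\{0,1\}^N\mid x_j=0,\ j\in I_B\},\qquad C_B:=\{r\in\{0,1\}^N\mid x_j=0,\ j\in I_A\}.$$

If $w\ne0$, the points with $a_i=0$ lie on the two planes $w\,\cdot=\gamma\pm1$, so there are at most $n+1$ of them. Hence a tight set with more than $n+1$ elements is contained in $I_A$ or in $I_B$.

We claim that a function $\phi$ on $X$ whose restrictions to $C_A$ and $C_B$ have degree at most $n+1$ has an expansion $\sum c_Ir^I$ of degree at most $n+1$. Indeed, let $I$ be tight with $|I|\ge n+2$, say $I\subset I_A$. Every tight set containing $I$ lies in $I_A$. So $c_I$ is also the coefficient of $r^I$ in the restriction of $\phi$ to $C_A$, which is zero.

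Next we write $F$ as a sum of squares on $C:=C_A\cup C_B$. Let $F=\kappa-cx$, and put $d:=c_+$ and $G:=\kappa-dx$. Then $F=G+(-c)_+x$. Nonnegativity of $F$ on the two cubes gives

$$\kappa\ge\sum_{j\in I_A}d_j,\qquad \kappa\ge\sum_{j\in I_B}d_j.$$

If $\kappa=0$, then $G=0$. Otherwise $\kappa>0$, and we use the identity

$$\kappa G=G^2+\sum_id_i\,x_iG.$$

For $i\in I_A$ we have on $C$ that

$$x_iG=\Big(\kappa-\sum_{j\in I_A}d_j\Big)x_i+\sum_{j\in I_A}d_j\,x_i(1-x_j),$$

and similarly for $i\in I_B$. The functions $x_i$ and $x_i(1-x_j)$ equal their own squares. Hence $F=\sum_l p_l^2$ on $C$, with $\deg p_l\le2\le n+1$.

Finally, let $\phi_l$ equal $p_l$ on $C$ and zero on $X\setminus C$. Let $\phi$ equal zero on $C$ and $\sqrt F$ on $X\setminus C$. Then $F=\phi^2+\sum_l\phi_l^2$ on $X$, and by the claim all these functions have degree at most $n+1$. $\square$

Because the whole convex hull is obtained, an optimal plane can be found without rounding.

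**Corollary 3.4** *Recovery of an Optimal Plane* Under (i) or (ii) of Theorem 3.3, let $L$ minimize $\sum_i(1+2^{-i})L(r_i)$ among the feasible functionals of order $n+2$. Then $\bar r:=L(r)$ is binary. The system $z_i\omega\ge1$, taken over the $i$ with $\bar r_i=0$, is solvable, and each of its solutions misclassifies exactly $\bar\delta$ points.

**Proof** The sums $\sum_i2^{-i}r_i$ are less than 1 and are distinct for distinct binary vectors. The objective therefore has a unique minimizer on the convex hull of $X$, and this minimizer is a point of $X$ with $er=\bar\delta$. By Theorem 3.3 it is $\bar r$. The rest follows from (3), after scaling $\omega$, and from (1). $\square$

## 4 The LPEC without Its Redundant Complementarity Condition

We now take $b=e$ and delete the condition $r_i(u_i-a_i)=0$. In its place we allow the customary constraints of integer programming. Call $T$ a *cover* if it is a minimal set for which the system $z_i\omega\ge1$, $i\in T$, has no solution. By Helly's theorem, $|T|\le n+2$. The problem is

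$$\begin{array}{ll}\underset{\omega,u,r}{\text{minimize}} & er\\ \text{subject to} & u\ge0,\quad u-a\ge 0,\quad 0\le r\le e,\\ & u_i(1-r_i)=0,\quad r_i^2=r_i,\qquad i=1,\dots,N,\\ & u\le Mr,\quad -Me\le\omega\le Me,\\ & \sum_{i\in T}r_i\ge1\quad\text{for every cover }T.\end{array} \tag{7}$$

For large $M$ its minimum is $\bar\delta$. Let $\sigma_t$ be the value of its relaxation of order $t$. The constraint $z_i\omega\ge1-Mr_i$ of [3] is a sum of two constraints of (7), and the cover inequalities are those studied in [1]. An upper bound on $\sigma_t$ therefore applies to both of these formulations, and also to (2) with the redundant condition simply deleted.

Our examples come from a configuration in $R^2$, whose variable we denote by $\zeta$. For an integer $s\ge2$, the *sites* are the integer points $v$ with $0\le v_1<s^2$ and $0\le v_2<s^3$. The *lines* are the zero sets of

$$\ell(\zeta)=j\zeta_1+\zeta_2-c,\qquad 0\le j<s,\quad 0\le c<2s^3,\quad j,c\text{ integers}.$$

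There are $s^5$ sites and $2s^4$ lines. Each site lies on exactly $s$ lines, and each line contains at most $s^2$ sites.

Let $\Omega$ consist of the pairs $(I,Y)$, where $I$ is a set of lines and $Y$ is a set of sites, such that every site of $Y$ lies on every line of $I$, and $Y\ne\emptyset$ if $|I|\ge2$. We regard $\Omega$ as a set of binary vectors, with $x_\ell=1$ exactly for $\ell\in I$ and $y_v=1$ exactly for $v\in Y$. On $\Omega$ define the affine function

$$H(I,Y):=2-|I|+s|Y|. \tag{8}$$

Although $H\ge1$ on $\Omega$, squares of low degree cannot show that it is nonnegative.

**Lemma 4.1** *Degree Bound on the Configuration* If $H$ agrees on $\Omega$ with a sum of squares of polynomials of degree at most $D$, then $D>s^{1/4}/6$.

**Proof** Markov's inequality [6] states that a univariate polynomial of degree at most $D$, bounded in absolute value by $\mu$ on $[0,1]$, has derivative bounded there by $2D^2\mu$. Let $f$ be multilinear of degree at most $D$, with $|f|\le\mu$ on a cube $\{0,1\}^J$. For $0\le\theta\le1$, $f(\theta e)$ is an average of values of $f$ on the cube. Differentiating at $\theta=0$ gives

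$$\Big|\sum_{j\in J}\big(f(e^j)-f(0)\big)\Big|\le2D^2\mu, \tag{9}$$

where the $e^j$ are the unit vectors.

Let $H=\sum_lp_l^2$ on $\Omega$, and put $q:=2^{-1/2}\sum_lp_l(\emptyset,\emptyset)\,p_l$. Then $\deg q\le D$ and $q(\emptyset,\emptyset)=\sqrt2$. By the Cauchy-Schwarz inequality, $|q|\le\sqrt H$ on $\Omega$. In particular $q(\ell,\emptyset)\le1$, where we omit the braces around singletons. For a site $v$ on a line $\ell$ it follows that

$$\sqrt2-1\le[q(\emptyset,\emptyset)-q(\emptyset,v)]+[q(\emptyset,v)-q(\ell,v)]+[q(\ell,v)-q(\ell,\emptyset)].$$

We sum this inequality over the $s^6$ incident pairs $(\ell,v)$.

For fixed $v$, the pairs $(I,\{v\})$, with $I$ any set of lines through $v$, form a cube in $\Omega$ on which $H\le s+2$. Thus (9) bounds the sum of the middle brackets over $\ell$.

For fixed $\ell$, and for each of $I=\emptyset$ and $I=\{\ell\}$, the pairs $(I,Y)$, with $Y$ any set of sites on $\ell$, form a cube in $\Omega$ on which $H\le s^3+2$. Thus (9) bounds the sums of the first and last brackets over $v$.

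Altogether, since $s\ge2$,

$$(\sqrt2-1)s^6\le2D^2\Big(s^5\sqrt{s+2}+4s^4\sqrt{s^3+2}\Big)\le12D^2s^{11/2}.$$

Hence $D^2>\sqrt s/36$. $\square$

We next turn the configuration into data. There is one data point for each line and one for each pair of lines. There are $s$ data points for each site, and $2s^4$ for each of six auxiliary objects called *guards*. The points belonging to a site or a guard are called its *copies*. The number of points is

$$N=2s^8+s^6+13s^4\le4s^8. \tag{10}$$

**Lemma 4.2** *Realization in $R^5$* There are vectors $\omega_\ell,\omega_v\in R^6$, one for each line and each site, and a nonempty open set of data in $R^5$, all in general position, such that:

(a) $z_i\omega_\ell>0$ for $i=\ell$ and for every $i$ that is not a line.

(b) $z_i\omega_v>0$ for the lines $i$ through $v$, and for every $i$ that is neither a line nor a copy of $v$.

(c) $\bar\delta=2s^4-1$.

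**Proof** On each line $\ell$ choose a point $\zeta_\ell$ that lies on no other line and is at distance at least 1 from all the sites. Call these points and the sites the *test points*. Identify $R^6$ with the polynomials in $\zeta$ of degree at most 2, through their coefficients. Let $\omega_\ell$ and $\omega_v$ represent evaluation at $\zeta_\ell$ and at $v$. For a constant $K$ define

$$f_\ell:=1-K\ell(\zeta)^2,\qquad f_v:=5\|\zeta-v\|_2^2-4,\qquad f_{\ell\ell'}:=-1-f_\ell-f_{\ell'}-f_v.$$

In the last formula $v$ is the site common to $\ell$ and $\ell'$, and the term $f_v$ is omitted if there is no such site.

The polynomial $f_\ell$ equals 1 on $\ell$, and $f_v\ge1$ at every test point other than $v$. The polynomial $f_{\ell\ell'}$ equals 1 at the common site, if there is one. At every other test point $\ell^2+\ell'^2>0$. So for large $K$ all the $f_{\ell\ell'}$ are positive at all the test points.

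For the guards take a basis $g_1,\dots,g_6$ whose sum is the constant 1, with each $g_j$ so close to the constant $1/6$ that it is positive at all the test points. Let each $z_i$ be the polynomial of the corresponding line, pair, site or guard. Then (a) and (b) hold.

For $\ell\neq\ell'$, consider a list of points consisting of $\ell$, $\ell'$, the pair $\{\ell,\ell'\}$, one copy of each guard, and one copy of the common site if there is one. The vectors $z_i$ in such a list sum to zero and span $R^6$. Therefore

$$\max_{\|\omega\|_2=1}\ \min_{i\text{ in the list}}z_i\omega<0. \tag{11}$$

Properties (a), (b) and (11) survive small independent perturbations of all $N$ vectors, as well as positive scaling of each. So we may arrange that every last coordinate is $-1$ or $1$, which defines $\mathcal A$ and $\mathcal B$. A further perturbation gives general position. All these properties then hold on an open set of data.

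It remains to prove (c). By (a), $\omega_\ell$ misclassifies at most $2s^4-1$ points. Conversely, take any $\omega$, and let $I$ be the set of correctly classified lines. If $I$ is empty, or if all the copies of some guard are misclassified, there are at least $2s^4$ errors. Otherwise fix $\ell\in I$. By (11), for each other $\ell'\in I$, either the pair $\{\ell,\ell'\}$ is misclassified, or $\ell$ and $\ell'$ meet at a site all of whose $s$ copies are misclassified. A site serves for at most $s-1$ lines $\ell'$. The number of errors is thus at least $(2s^4-|I|)+(|I|-1)$. $\square$

We now combine the two lemmas. The remaining task is to show that the continuous variables give the relaxation no help.

**Theorem 4.3** *Unbounded Order without the Redundant Condition* For each $s\ge2$, each data set of Lemma 4.2 and all sufficiently large $M$,

$$\sigma_t<\bar\delta-1\qquad\text{whenever}\qquad 1\le t\le\tfrac17N^{1/32}-6.$$

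For the same data, the LPEC (2) with $b=e$ has $\rho_7=\bar\delta$.

**Proof** The last assertion is Theorem 3.3(ii). For the first, let $\omega_0$ be a multiple of some $\omega_\ell$ such that $z_i\omega_0\ge1$ for every $i$ that is not a line. For a large number $\lambda$, define an affine map $\Phi$ from the variables $(x,y)$ to the variables $(\omega,u,r)$ by

$$\omega=\omega_0+\lambda\sum_\ell x_\ell\omega_\ell+\lambda^2\sum_vy_v\omega_v,\qquad u=Mr,\qquad r_i=\begin{cases}1-x_\ell & i\text{ is the line }\ell,\\ y_v & i\text{ is a copy of }v,\\ 0&\text{otherwise.}\end{cases}$$

On $\Omega$ the equations of (7) hold. By (8) and Lemma 4.2(c),

$$er=2s^4-|I|+s|Y|=\bar\delta-1+H. \tag{12}$$

We show first that, for each inequality $g\ge0$ of (7), $g\circ\Phi$ is on $\Omega$ a sum of squares of polynomials of degree at most 7. Call $x_\ell$, $1-x_\ell$, $y_v$ and $1-y_v$ *literals*. Let $\mathcal C$ be the cone of functions on $\Omega$ generated by the products of at most three literals, including the empty product. Each such product equals its own square. Note that an affine function that is nonnegative at all binary $(x,y)$ is a nonnegative combination of 1 and literals.

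Consider the functions $(1-r_i)(z_i\omega-1)$. If $i$ is a pair or a copy of a guard, then $r_i=0$, and all the coefficients of $z_i\omega-1$ are nonnegative by (a) and (b). If $i$ is a copy of $v$, only the coefficient of $y_v$ can be negative, and that term is annihilated by $1-r_i=1-y_v$.

Let $i$ be the line $\ell$. On $\Omega$ we have $x_\ell y_v=0$ unless $v$ lies on $\ell$. For $\ell'\ne\ell$, the product $x_\ell x_{\ell'}$ equals $x_\ell x_{\ell'}y_v$ if the two lines meet at a site $v$, and it is zero otherwise. Hence on $\Omega$

$$x_\ell(z_\ell\omega-1)=x_\ell\big[z_\ell\omega_0-1+\lambda z_\ell\omega_\ell\big]+\lambda\sum_{v\in\ell}x_\ell y_v\Big[\lambda z_\ell\omega_v+\sum_{\ell'\ni v,\ \ell'\ne\ell}x_{\ell'}\,z_\ell\omega_{\ell'}\Big].$$

By (a) and (b) we can fix $\lambda$ so large that all the brackets are nonnegative at all binary vectors. Thus $(1-r_i)(z_i\omega-1)\in\mathcal C$ for every $i$.

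Now let $M$ exceed all the $|a_i|$ and all the components of $\pm\omega$ at all binary $(x,y)$. Then

$$u_i-a_i=r_i(M-a_i)+(1-r_i)(z_i\omega-1)\in\mathcal C.$$

The bounds on $\omega$, $u$ and $r$ also give members of $\mathcal C$. Since $r_i=0$ implies $z_i\omega\ge1$ on $\Omega$, the cover inequalities hold there. Each of them involves at most seven binary variables, so it agrees on $\Omega$ with the square of a polynomial of degree at most 7. This proves the assertion about $g\circ\Phi$.

Put $D:=t+6$. By (10), $D\le N^{1/32}/7\le s^{1/4}/6$. Let $\Sigma$ be the cone of functions on $\Omega$ that are sums of squares of polynomials of degree at most $D$. It is closed, because it is generated by the compact set of those squares whose values sum to 1. By Lemma 4.1, $H\notin\Sigma$. So some linear functional $E$ on the functions on $\Omega$ is nonnegative on $\Sigma$ and has $E(H)<0$. After adding a small positive multiple of a point evaluation and scaling, we may assume that $E(1)=1$.

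Define $L(f):=E(f\circ\Phi)$. Since $\Phi$ is affine, it carries the polynomials $q^2$ and $gq^2$ of (4) into $\Sigma$, and it carries the polynomials $hq$ to zero on $\Omega$. Thus $L$ is feasible of order $t$ for (7). By (12), $L(er)=\bar\delta-1+E(H)<\bar\delta-1$. $\square$

The gap exceeds 1, so rounding $\sigma_t$ up to an integer does not close it. On these data the exact relaxation of (2) uses matrices with $O(N^7)$ rows, whereas an exact relaxation of (7) in the same sequence needs $2^{\Omega(N^{1/32})}$ rows.

## 5 Conclusion

We have found the order at which Lasserre's relaxations solve the misclassification LPEC with binary counting variables. For linearly inseparable data in general position it is exactly $n+2$, and every lower order gives the bound zero. No boundedness assumption or constraint qualification is needed. The independence of the order from the number of points is due to a complementarity condition that does not affect the minimum. Deleting that condition raises the size of the first exact relaxation from polynomial in $N$ to exponential in a power of $N$, even in a fixed dimension.

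The bound of Theorem 4.3 is asymptotic, and we have not tried to optimize its exponent. It is proved for sufficiently large $M$, and not for the smallest valid $M$. We do not know whether a bounded order suffices for (7) when $n\le4$. It would also be worthwhile to test numerically whether the redundant condition improves the sparse relaxations that can be solved in practice.
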